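# Oracle Complexity of Convex Optimization Problems with a Large Number of Sparse Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonsmooth convex problems with $m$ functional constraints are considered in which each variable enters at most $s$ constraints. The sparsity pattern is known, the functions are $M$-Lipschitz in the Euclidean norm, and the dimension is unrestricted. A solution lies within distance $R$ of the initial point, at which the values of the constraints are given. The number of first-order oracle calls to individual functions needed to attain accuracy $\varepsilon$ is determined up to logarithmic factors. For $\kappa=MR/\varepsilon\ge 23$, it is $\kappa^2+\min\{s\kappa^2,(ms)^{1/2}\kappa\}$ for deterministic methods and $\kappa^2+\min\{s\kappa^2,m^{2/3}s^{1/3}\kappa^{2/3}\}$ for randomized methods. For $m\ge s\kappa^2$, both complexities are of order $s\kappa^2$ without logarithmic factors, and this order is attained by a deterministic subgradient method. The bounds involve neither the number of variables in a constraint nor the size of the dual solution.

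**Keywords:** constrained optimization, sparseness, subgradient method, oracle complexity, lower bounds, randomization.

## 1. INTRODUCTION

In [1, 2], subgradient methods were developed that switch between steps on the objective function and steps on a violated constraint. They need $O(\kappa^2)$ steps, where $\kappa=MR/\varepsilon$, and this number is optimal in high dimension [2]. In [3], large deviation bounds and the primal–dual property were established for such a method, and it was applied to problems with a huge number $m$ of sparse constraints. In these problems, most of the work is spent on finding a violated constraint. If each variable enters at most $s$ constraints and each constraint contains at most $r$ variables, then a step changes up to $rs$ constraint values, and all of them are recomputed (see [4] and Example 1 in [3]).

In this paper, we ask how many of these evaluations are necessary. When no sparseness is assumed, it is known that the randomized complexity of minimizing the maximum of $m$ functions is $\kappa^2+m\kappa^{2/3}$ up to logarithmic factors [5, 6]. We find the dependence on $s$, again up to logarithmic factors, for both deterministic and randomized methods in the Euclidean setting. It turns out that $r$ can be removed from the bound altogether. For $m\ge s\kappa^2$, the optimal number of calls after the initial pass is of order $s\kappa^2$, and randomization is useless. For $m\le s\kappa^2$, the cost beyond the unavoidable $\kappa^2$ calls is equivalent to $(s\kappa^2/m)^{1/2}$ passes through the constraints in the deterministic case and to $(s\kappa^2/m)^{1/3}$ passes in the randomized case.

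In Section 2, we state the main result and introduce the device common to all the upper bounds: each constraint keeps a copy of its variables, which is taken with the weight $1/s$ and is occasionally averaged with the current point.

Section 3 describes a method that is optimal for $m\ge s\kappa^2$ and, on a bounded set, has the primal–dual property. Sections 4 and 5 describe randomized and deterministic methods for smaller $m$. Lower bounds are proved in Section 6.

Section 7 compares the results and techniques with earlier ones and estimates the number of arithmetic operations.

## 2. STATEMENT OF THE PROBLEM AND THE MAIN RESULT

Consider the problem

$$f(x)\to\min_{g(x)\le 0,\ x\in Q},\qquad g(x)=\max_{l=1,\dots,m}g_l(x).\tag{1}$$

Here $Q\subseteq\mathbb R^n$ is a known closed convex set containing the initial point $0$. The functions $f,g_1,\dots,g_m$ are convex and $M$-Lipschitz on $\mathbb R^n$ in the Euclidean norm. We assume that (1) has a solution $x_*$ with $\|x_*\|\le R$, where $M$ and $R$ are known, and put $f_*=f(x_*)$. An *$\varepsilon$-solution* is a point $x\in Q$ such that

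$$f(x)-f_*\le\varepsilon,\qquad g(x)\le\varepsilon .$$

Let $\kappa=MR/\varepsilon\ge1$. After rescaling, we take $M=R=1$ and $\varepsilon=1/\kappa$ throughout.

The function $g_l$ depends only on the coordinates in a known set $S_l$, and each coordinate belongs to at most $s$ of these sets, $1\le s\le m$. The sizes of the sets are arbitrary, and $f$ may depend on all the coordinates. If $P_l$ is the orthogonal projector onto the coordinates in $S_l$, then

$$g_l(x)=g_l(P_lx),\qquad \sum_{l=1}^m\|P_lx\|^2\le s\|x\|^2.\tag{2}$$

One *call* to the oracle returns the value and a subgradient of one of the functions $f,g_1,\dots,g_m$ at a point of $\mathbb R^n$. As in the examples of [3], preprocessing is counted separately: the values $g_l(0)$ are given. Otherwise, $m$ should be added to the upper bounds.

Denote by $N_{\rm det}$ the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every such problem, in every dimension and for every choice of subgradients by the oracle. Denote by $N_{\rm rand}$ the same quantity for randomized methods that succeed with a probability $\ge 2/3$.

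**Theorem 1.** *Let $1\le s\le m$ and $\kappa\ge23$. Put*

$$G_{\rm det}=\kappa^2+\min\{s\kappa^2,\ (ms)^{1/2}\kappa\},\qquad G_{\rm rand}=\kappa^2+\min\{s\kappa^2,\ m^{2/3}s^{1/3}\kappa^{2/3}\}.$$

*There are absolute constants $c,C>0$ such that*

$$cG_{\rm det}\le N_{\rm det}\le CG_{\rm det}\ln^3(m\kappa),\qquad cG_{\rm rand}\le N_{\rm rand}\le CG_{\rm rand}\ln^{4/3}(m\kappa).$$

*For $m\ge s\kappa^2$, the logarithmic factors can be omitted.*

Both minima are equal to $s\kappa^2$ exactly when $m\ge s\kappa^2$. In this case, the upper bounds follow from Theorem 2. Otherwise $m\le(ms)^{1/2}\kappa$, and they follow from Theorems 3 and 4. The lower bounds are Theorem 5.

All our methods store a point $z$ and *copies* $w_l\in P_l\mathbb R^n$, which are initially zero. Define

$$\Phi(x)=\|z-x\|^2+\frac1s\sum_{l=1}^m\|w_l-P_lx\|^2 .$$

By (2), initially $\Phi(x)\le2\|x\|^2$. An *exchange* with the $l$th constraint is the operation

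$$d=P_lz-w_l,\qquad z\leftarrow z-\frac{d}{s+1},\qquad w_l\leftarrow w_l+\frac{s\,d}{s+1}.$$

After it, $P_lz=w_l$. Expanding the squares shows that, for every $x$,

$$\Phi_{\rm new}(x)=\Phi_{\rm old}(x)-\frac{\|d\|^2}{s+1}.\tag{3}$$

Let $\pi$ be the projection onto $Q$. Replacing $z$ by $\pi(z)$ does not increase $\Phi(x)$ for $x\in Q$. We write $\Phi$ for $\Phi(x_*)$.

## 3. THE METHOD WITH COPIES AND ITS PRIMAL–DUAL PROPERTY

Put $h=\varepsilon/2$ and $\rho=\varepsilon/4$. The method stores the numbers $g_l(w_l)$ and repeatedly performs the first applicable operation in the following list. Each operation takes one call.

(a) If $\|P_lz-w_l\|>\rho$ for some $l$, make an exchange with this constraint, put $z\leftarrow\pi(z)$, and compute the new value $g_l(w_l)$.

(b) If $g_l(w_l)>3\varepsilon/4$ for some $l$, put $z\leftarrow\pi(z-h\nabla g_l(z))$.

(c) Put $z\leftarrow\pi(z-h\nabla f(z))$.

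Let $N_E$ be the number of exchanges, $N_l$ the number of steps (b) with the index $l$, and $N_I$ the number of steps (c). Put $N=N_I+\sum_lN_l$. The method stops as soon as

$$h^2N+\frac{\rho^2N_E}{s+1}>2.\tag{4}$$

It returns the mean $\bar x$ of the points $z^k$, $k\in I$, from which steps (c) were made, and the multipliers $\lambda_l=N_l/N_I$. The dual function is

$$\varphi(\lambda)=\inf_{x\in Q}\Big\{f(x)+\sum_l\lambda_lg_l(x)\Big\}.$$

**Theorem 2.** *The method makes at most $8\kappa^2+1$ steps and at most $32(s+1)\kappa^2+1$ exchanges. It holds that $N_I\ge1$, and $\bar x$ is an $\varepsilon$-solution. If, in addition, $Q$ lies in the ball $\|x\|\le R$, then $f(\bar x)-\varphi(\lambda)\le\varepsilon/2$.*

**Proof.** The bounds on $N$ and $N_E$ follow from (4). When a step is made, $|g_l(z)-g_l(w_l)|\le\rho$ for all $l$. Therefore, $g_l(z)>h$ in case (b), and $g(z)\le\varepsilon$ in case (c).

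Take $x\in Q$ with $\|x\|\le1$. A step (b) decreases $\Phi(x)$ by at least

$$2h\,(g_l(z)-g_l(x))-h^2\ge h^2-2h\,g_l(x).$$

A step (c) decreases it by at least $h^2+2h(f(z)-f(x)-h)$. The total decrease is at most $2$. Hence (3) and (4) give

$$\sum_{k\in I}\big(f(z^k)-f(x)-h\big)-\sum_lN_l\,g_l(x)<0 .$$

For $x=x_*$, this implies that $I$ is nonempty and $f(\bar x)-f_*\le h$. By convexity, $g(\bar x)\le\varepsilon$. If $Q$ lies in the unit ball, we divide the displayed inequality by $N_I$ and take the supremum over $x\in Q$, which gives the last assertion. ∎

## 4. THE RANDOMIZED METHOD

In this section, the weaker oracle of [3] is sufficient. A call to $f$ returns only a stochastic subgradient. A call to $g_l$ returns the exact value and a stochastic subgradient. The stochastic subgradients have norm at most $1$, and their conditional expectations are subgradients, denoted by $\nabla f$ and $\nabla g_l$.

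Let $m\le s\kappa^2$ and $0<\sigma\le1/3$. Put

$$\Lambda=\frac{12}{\varepsilon},\qquad L=\ln(m\Lambda),\qquad \tau=\frac{\varepsilon}{4L},\qquad \beta=\Big(\frac{m\varepsilon^2}{sL}\Big)^{1/3}\le1,\qquad \rho=\frac{\tau}{6\beta},$$

$$B=\Big\lceil\frac{6L}{\beta}\Big\rceil,\qquad T=\max\Big\{2B,\ \Big\lceil\frac{2\cdot10^6}{\varepsilon^2}\ln\frac1\sigma\Big\rceil\Big\},\qquad h=\frac{72}{\varepsilon T},\qquad A_0=\frac1{4hm\Lambda}.$$

Define a positive increasing convex function $\psi$ by

$$\psi'(a)=\Lambda\exp\big(\min\{a-\varepsilon/2,\,0\}/\tau\big),\qquad\psi(-\infty)=0.$$

Direct integration gives

$$\psi(\varepsilon/4)=\tau/m,\qquad\psi(\varepsilon)>6,\qquad\psi(1)\le\Lambda.\tag{5}$$

The $t$th step is made from a point $z^t$ and has a weight $\gamma_t\in(0,1]$. Put

$$A_t=A_0+\sum_{i\le t}\gamma_i,\qquad \bar x^t=\frac1{A_t}\sum_{i\le t}\gamma_iz^i\in Q .$$

The steps are grouped into epochs. At the beginning of an epoch, we denote the current $\bar x^t$ and $A_t$ by $y$ and $A$ and compute all the numbers

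$$\hat g_l=g_l\Big(\frac{y+\beta w_l}{1+\beta}\Big).$$

The epoch ends when $A_t=(1+\beta)A$. Within it, the following operations are repeated.

1. Make exchanges with constraints for which $\|P_lz-w_l\|\ge\rho$ until $\|P_lz-w_l\|\le3\rho$ for all $l$. After each exchange, put $z\leftarrow\pi(z)$ and recompute the corresponding $\hat g_l$.

2. Put
$$z^t=z,\quad u^t=\frac{y+\beta z^t}{1+\beta},\quad \mu_l=\psi'\Big(\hat g_l+\frac\tau2\Big),\quad\gamma_t=\min\Big\{\frac1{1+\sum_l\mu_l},\ (1+\beta)A-A_{t-1}\Big\}.$$

3. Select $f$ with the probability $\gamma_t$, select $g_l$ with the probability $\gamma_t\mu_l$, and select nothing with the remaining probability. Call the selected function at $u^t$. A stochastic subgradient of $f$ is always accepted. One of $g_l$ is accepted with the probability $\lambda_l/\mu_l$, where $\lambda_l=\psi'(g_l(u^t))$. Let $v^t$ be the accepted vector, or $0$ if there is none. Put $z\leftarrow\pi(z-hv^t)$.

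Since $|\hat g_l-g_l(u^t)|\le3\beta\rho=\tau/2$, we have

$$\lambda_l\le\mu_l\le e\lambda_l,\tag{6}$$

so the acceptance rule is well defined. The method stops and returns the current $\bar x^t$ as soon as one of the following conditions holds:

$$t=T,\qquad N_E\ge6(s+1)/\rho^2,\qquad\|z\|>4.\tag{7}$$

They are checked after every step and every exchange. As before, $N_E$ is the number of exchanges.

**Theorem 3.** *Let $m\le s\kappa^2$ and $0<\sigma\le1/3$. The method always makes*

$$O\Big(\kappa^2\ln\frac1\sigma+m^{2/3}s^{1/3}\kappa^{2/3}\ln^{4/3}(12m\kappa)\Big)\tag{8}$$

*calls, and it returns an $\varepsilon$-solution with a probability $\ge1-\sigma$.*

**Proof.** We have

$$A_t/A_0\le1+T/A_0=1+24m\Lambda^2\le(m\Lambda)^4.$$

Since $\ln(1+\beta)\ge\beta\ln2$, at most $B$ epochs are completed. The number of calls is therefore at most $T+mB+6(s+1)/\rho^2+1$. Both $mB$ and $s/\rho^2$ are of order $m^{2/3}s^{1/3}\kappa^{2/3}L^{4/3}$, which gives (8).

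Introduce the convex function

$$H(x)=f(x)-f_*-\varepsilon+\sum_l\psi(g_l(x)).$$

The conditional expectation of $v^t$ is $\gamma_tp^t$, where

$$p^t=\nabla f(u^t)+\sum_l\lambda_l\nabla g_l(u^t)\in\partial H(u^t).$$

The convexity of $\psi$ and (5) imply that $\lambda_lg_l(u^t)\ge\psi(g_l(u^t))+\varepsilon\lambda_l/4-\tau/m$. Using $g_l(x_*)\le0$ and (6), we obtain

$$\langle p^t,u^t-x_*\rangle\ge f(u^t)-f_*+\sum_l\lambda_lg_l(u^t)\ge H(u^t)+\frac{\varepsilon}{12}\Big(1+\sum_l\mu_l\Big).$$

Moreover, $z^t-u^t=(u^t-y)/\beta$. Hence

$$\gamma_t\langle p^t,z^t-x_*\rangle\ge\gamma_t\Big[\Big(1+\frac1\beta\Big)H(u^t)-\frac1\beta H(y)\Big]+\frac{\varepsilon}{12}\gamma_t\Big(1+\sum_l\mu_l\Big).\tag{9}$$

The last term is positive, and it equals $\varepsilon/12$ at every step that does not complete an epoch.

Let $\Gamma=A_t-A\le\beta A$ be the weight accumulated in the current epoch. Then

$$A_t\bar x^t=\Big(A-\frac\Gamma\beta\Big)y+\Big(1+\frac1\beta\Big)\sum_i\gamma_iu^i,$$

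where the sum is over the steps of this epoch. The coefficients on the right are nonnegative and add up to $A_t$. By Jensen's inequality, the first terms on the right of (9), summed over these steps, give at least $A_tH(\bar x^t)-AH(y)$. Summation over the epochs yields

$$\sum_{i\le t}\gamma_i\langle p^i,z^i-x_*\rangle\ge A_tH(\bar x^t)-A_0H(0)+\frac{\varepsilon}{12}(t-B)_+ .$$

Put

$$\delta_t=\sum_{i\le t}\langle\gamma_ip^i-v^i,z^i-x_*\rangle .$$

The $i$th step increases $\Phi$ by at most $h^2-2h\langle v^i,z^i-x_*\rangle$. Together with (3), this shows that, when the method stops,

$$2hA_tH(\bar x^t)+\frac{h\varepsilon}6(t-B)_++\frac{\rho^2N_E}{s+1}+\Phi\le2+h^2T+2hA_0H(0)+2h\delta_t.\tag{10}$$

Here $h^2T\le1/(200\ln(1/\sigma))\le1$. Since $g_l(0)\le1$, (5) gives $H(0)\le2m\Lambda$, and so $2hA_0H(0)\le1$.

All the points $z^i$ satisfy $\|z^i-x_*\|\le5$. Thus $\delta_t$, kept constant after the stop, is a martingale whose increments conditionally lie in intervals of length $10$. The maximal Azuma–Hoeffding inequality [7] gives

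$$P\Big(\max_{t\le T}\delta_t\ge\frac1{2h}\Big)\le\exp\Big(-\frac{2\,(2h)^{-2}}{100\,T}\Big)\le\sigma .$$

So, with a probability $\ge1-\sigma$, the right-hand side of (10) is at most $5$.

The last three terms on the left of (10) are nonnegative, and each condition in (7) makes one of them at least $6$. Therefore $H(\bar x^t)\le0$. It follows that $f(\bar x^t)-f_*\le\varepsilon$ and

$$\psi(g_l(\bar x^t))\le\varepsilon+\|\bar x^t-x_*\|\le6 .$$

By (5), $g_l(\bar x^t)\le\varepsilon$ for all $l$. ∎

## 5. THE DETERMINISTIC METHOD

First consider the system of inequalities $g_l(x)\le0$ on $\mathbb R^n$, and assume that it has a solution $x_*$ with $\|x_*\|\le1$. The point $z$ will move during the time interval $[0,1]$, and the output will be $\bar x=\int_0^1z\,dt$. Each constraint is checked only at certain moments, which are chosen separately for it. The motion is arranged so that $P_l\bar x$ is close to a convex combination of the points that passed the checks of $g_l$. Continuous time serves only to define the next query point from the preceding answers.

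In this section, put

$$\tau=\frac{\varepsilon}{\ln(8m)},\qquad U(e)=\frac1m\cosh\frac{\|e\|}{\tau}.$$

We have $\|\nabla U\|\le U/\tau$, and the eigenvalues of $\nabla^2U$ do not exceed $U/\tau^2$. Consequently, for $\|\delta\|\le\tau/2$,

$$\tfrac12U(e)\le U(e+\delta)\le U(e)+\langle\nabla U(e),\delta\rangle+U(e)\|\delta\|^2/\tau^2.\tag{11}$$

Each constraint has an error vector $e_l\in P_l\mathbb R^n$, which is initially zero. For each $l$, the interval $[0,1]$ is divided into *periods* by the following rules. Opening and closing a period take no time.

*Opening.* Make an exchange with the $l$th constraint and call $g_l$ at $z$. If $g_l(z)>\varepsilon$, make the step $z\leftarrow z-\varepsilon\nabla g_l(z)$ and start the opening again. Otherwise, put

$$a_l=P_lz=w_l,\qquad F_l=\nabla U(e_l),\qquad\frac1{\theta_l}=\frac{8\sqrt{sU(e_l)}}{\tau}+\frac{8U(e_l)}{\tau^2},\tag{12}$$

and make the shift $z\leftarrow z+\theta_lF_l$.

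*Motion.* Between openings and closings, the variables obey the linear system

$$\dot z=-\sum_lF_l-\sum_l\frac{P_lz-w_l}{s\theta_l},\qquad\dot w_l=\frac{P_lz-w_l}{\theta_l}.\tag{13}$$

Let $t_l$ be the time elapsed since the opening, and let $b_l$ be the length of the path traveled by $w_l$ during this time. The period ends when $t_l=\theta_l$ (a *full* period) or when $b_l$ reaches $\tau/(4\theta_l)$ earlier than that (a *short* period).

*Closing.* Make an exchange with the $l$th constraint, and then put

$$z\leftarrow z-(\theta_l-t_l)F_l,\qquad e_l\leftarrow e_l+\int(P_lz-a_l)\,dt,$$

where the integral is taken over the period.

At time $0$, periods are opened for all $l$. A period that ends is closed, and the next period of the same constraint is opened at once. Simultaneous events are processed in the order of $l$. At time $1$, all periods are closed.

**Lemma.** *If the system has a solution of norm at most $1$, then this process makes at most*

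$$5m+22\sqrt{ms}/\tau+64/\tau^2\tag{14}$$

*calls, and $g(\bar x)\le2\varepsilon$.*

**Proof.** Put $\Psi=\sum_lU(e_l)$. Initially $\Psi=1$ and $\Phi/2+\Psi\le2$. Exchanges do not increase $\Phi$, and each subgradient step decreases $\Phi/2$ by at least $\varepsilon^2/2$. In particular, every opening terminates. Along (13),

$$\frac12\dot\Phi=-\sum_l\Big(\langle F_l,z-x_*\rangle+\frac{\|P_lz-w_l\|^2}{s\theta_l}\Big).\tag{15}$$

Consider one period of the $l$th constraint and omit the index $l$. Let $D$ be its contribution to $\Phi/2+\Psi$. It consists of the change caused by the shift at the opening, the integral of the $l$th term in (15), and the changes caused by the closing. Write $U$ for $U(e)$ at the opening, and put $q=\theta\|F\|\le\theta U/\tau$. By (12),

$$\frac{\theta^2U}{\tau^2}\le\frac1{64s},\qquad sq^2\le\frac U{64},\qquad q^2\le\frac{\theta U}8.\tag{16}$$

The duration $t$ of the period is at most $\theta$, and $\int\|Pz-w\|=\theta b$. By the Cauchy–Schwarz inequality, $\int\|Pz-w\|^2\ge\theta b^2$. Since $\|w-a\|\le b$ during the period, the increment $\delta=\int(Pz-a)$ of the error satisfies

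$$\|\delta\|\le2\theta b\le\tau/2 .$$

Let $d=\|Pz-w\|$ just before the closing exchange, and let $w'=Pz$ be the copy just after it. Then $\|w'-a\|\le b+d$, and this exchange decreases $\Phi/2$ by at least $d^2/(4s)$.

The terms linear in $F$ in the change of $\Phi/2$ add up to

$$\theta\langle F,a-x_*\rangle-\int\langle F,z-x_*\rangle-(\theta-t)\langle F,w'-x_*\rangle=-\langle F,\delta\rangle-(\theta-t)\langle F,w'-a\rangle .$$

The quadratic terms of the two shifts add up to at most $q^2$. By (11) and (16), $\Psi$ increases by at most $\langle F,\delta\rangle+b^2/(16s)$. The terms $\langle F,\delta\rangle$ cancel, and we obtain

$$D\le q^2+\Big(1-\frac t\theta\Big)q\,(b+d)-\frac{15b^2}{16s}-\frac{d^2}{4s}.$$

For a full period, this gives $D\le\theta U/8$. For any period, including one closed before it ends, the inequality $q(b+d)\le2sq^2+(b^2+d^2)/(4s)$ gives

$$D\le\frac{3U}{64}-\frac{b^2}{2s}.$$

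For a short period, $b^2/(2s)=\tau^2/(32s\theta^2)\ge2U$, and hence $D\le-U\le-1/m$.

Now take any stage of the process at which all $m$ periods are open, and let $t\le1$ be the current time. Let $N_g$ and $N_{\rm sh}$ be the numbers of subgradient steps and closed short periods so far. Imagine that all the open periods are closed one after another, and let $\Psi'$ be the resulting value of $\Psi$. Summing all the contributions and using $\Phi\ge0$, we obtain

$$\Psi'+\frac{\varepsilon^2}2N_g+\frac{N_{\rm sh}}m\le2+\frac18\int_0^t\Psi+\frac3{64}\Psi.\tag{17}$$

By (11), $\Psi'\ge\Psi/2$. If $\Psi\le7$ at all the earlier stages, then (17) gives $\frac{29}{64}\Psi\le\frac{23}8$, so that $\Psi\le7$ at this stage as well. By induction, $\Psi\le7$ at all such stages. The right-hand side of (17) is therefore less than $4$, which gives $N_g\le8/\varepsilon^2$ and $N_{\rm sh}\le4m$.

By (12) and the Cauchy–Schwarz inequality, the number of full periods is at most

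$$\int_0^t\sum_l\frac1{\theta_l}\le\frac{8\sqrt{7ms}}{\tau}+\frac{56}{\tau^2}.$$

Thus the number of events is bounded, and the process reaches time $1$. Each call either causes a subgradient step or opens a period. Counting also the $m$ last periods, we obtain (14).

At time $1$, the imagined closing actually takes place. Hence $U(e_l)\le4$, and $\|e_l\|\le\tau\ln(8m)=\varepsilon$. The vector $P_l\bar x-e_l=\int_0^1a_l\,dt$ is a convex combination of points at which $g_l\le\varepsilon$. Therefore $g_l(\bar x)\le2\varepsilon$. ∎

**Theorem 4.** *There is a deterministic method that finds an $\varepsilon$-solution of problem (1) in*

$$O\Big(\big[m+(ms)^{1/2}\kappa\ln(2m)+\kappa^2\ln^2(2m)\big]\ln(2\kappa)\Big)$$

*calls.*

**Proof.** For a number $c$, append the inequalities $f(x)-c\le0$ and $\operatorname{dist}(x,Q)\le0$ to the constraints. This replaces $m$ and $s$ by $m+2$ and $s+2$. Run the above process with the accuracy $\varepsilon/8$, and abort it if it exceeds the corresponding bound (14). If it is not aborted, compute $f$ and $g$ at $\pi(\bar x)$. Call the trial successful if $f-c\le\varepsilon/2$ and $g\le\varepsilon/2$ at this point. By the lemma, every trial with $c\ge f_*$ is successful.

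Since $|f_*-f(0)|\le1$, we can apply bisection to $[f(0)-1,f(0)+1]$, maintaining an interval whose left end is at most $f_*$ and whose right end gives a successful trial. After $O(\ln(2\kappa))$ trials, its length is at most $\varepsilon/2$. The point obtained for the right end is then an $\varepsilon$-solution. ∎

## 6. LOWER BOUNDS

**Theorem 5.** *For $1\le s\le m$ and $\kappa\ge23$, it holds that $N_{\rm det}\ge cG_{\rm det}$ and $N_{\rm rand}\ge cG_{\rm rand}$, where $c>0$ is an absolute constant. This is true even for $f\equiv0$ and $Q=\mathbb R^n$.*

**Proof.** Let a method make at most $N$ calls. The constraints not specified below are identically zero and have $S_l=\varnothing$.

*The term $\kappa^2$.* We recall the argument of [8]. Put $k=\lfloor\kappa^2/4\rfloor$ and

$$g_1(x)=\max_{i\le k}(2\varepsilon-\xi_ix_i),$$

where $\xi_i$ are independent random signs. The point $2\varepsilon\xi$ is feasible and has norm at most $1$. Every $\varepsilon$-solution determines all the signs.

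To answer a call at $x$, scan the coordinates in decreasing order of $|x_i|$, disclosing their signs, until one with $\xi_ix_i\le0$ is met. This coordinate attains the maximum. If there is no such coordinate, all the signs are disclosed. Each new sign stops the scan with a probability $\ge1/2$, so $N$ calls disclose at most $2N$ signs on average. The probability of success is thus at most $1/2+N/k$. Therefore $N_{\rm det}\ge N_{\rm rand}\ge k/6$.

*The blocks.* For the remaining terms, put

$$K=\min\{\lfloor m/s\rfloor,\lfloor\kappa^2/512\rfloor\}\ge1 .$$

Take $K$ disjoint blocks of variables, each of a sufficiently large dimension $d$, and assign $s$ constraints to each block. Below, $x$ denotes the component of a point in one block. In each block, we choose orthonormal vectors $v_1,\dots,v_k$ and define the *links*

$$r_i(x)=\tfrac12(y_{i-1}-y_i),\quad i=1,\dots,k,\qquad\text{where }y_0=a,\quad y_i=\langle v_i,x\rangle .$$

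The parameters $k$ and $a$ are specified separately in each case. All the links vanish at $a(v_1+\dots+v_k)$. The point composed of these vectors has the squared norm $Kka^2$.

*Deterministic methods.* Put $k=\lfloor\kappa/(3\sqrt K)\rfloor\ge2$ and $a=3\varepsilon\sqrt k$, so that $Kka^2\le1$. Let

$$g_l(x)=\Big(\sum_{i:\ l\in W_i}r_i(x)^2\Big)^{1/2},$$

where $W_i$ are subsets of the $s$ constraints of the block. These functions are convex and $1$-Lipschitz. At their zeros, the oracle returns the zero subgradient.

The vector $v_1$ is arbitrary, and $W_1$ contains all $s$ constraints. Divide the calls to the block into rounds $i=2,\dots,k$ of $\lceil s/2\rceil$ calls each. Just before answering the last call of round $i$, choose $v_i$ orthogonal to the preceding vectors and to all the points queried so far, including the current one. Let $W_i$ consist of the constraints not called earlier in this round. Every call is answered using only the links already chosen.

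When the method stops, choose the remaining vectors orthogonal to all the queries and to the output. For each unfinished or unstarted round $i$, let $W_i$ consist of the constraints not called in it. Then $|W_i|\ge s/2$ for all $i$.

The answers agree with the final functions. Indeed, consider a call made in round $i$. The links with numbers greater than $i$ vanish at the query point, so they affect neither the value nor the returned subgradient. The $i$th link has either been chosen already or does not belong to the called constraint. All the initial values are $a/2$.

If $N<K(k-1)s/2$, then in some block $v_k$ is orthogonal to the output. There $\sum_ir_i=a/2$, and therefore

$$\max_lg_l^2\ge\frac1s\sum_lg_l^2\ge\frac12\sum_ir_i^2\ge\frac{a^2}{8k}>\varepsilon^2 .$$

Hence $N_{\rm det}\ge K(k-1)s/2$. This is of order $s\sqrt K\,\kappa$, that is, of order $\min\{(ms)^{1/2}\kappa,\ s\kappa^2\}$.

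*Randomized methods.* Put $k=\lfloor(\kappa^2/(64K))^{1/3}\rfloor\ge2$ and $a=8\varepsilon k$, so that again $Kka^2\le1$. Independently in each block, take a uniformly distributed orthonormal system and independent uniform labels $l_1,\dots,l_k\in\{1,\dots,s\}$. Let

$$g_l(x)=\max\Big\{\varepsilon\|x\|,\ \max_{i:\ l_i=l}r_i(x)\Big\}-\varepsilon .$$

These functions are convex, $1$-Lipschitz, and nonpositive at the point specified above. The oracle returns a fixed subgradient of the first maximal term, with the norm listed first. The initial values depend only on $l_1$.

An $\varepsilon$-solution satisfies $\|x\|\le2$ and $r_i(x)\le2\varepsilon$ in each block. Consequently,

$$\langle v_k,x\rangle\ge a-4\varepsilon k>\varepsilon\|x\|.\tag{18}$$

Consider an auxiliary oracle that keeps a counter $j$ in each block, initially $j=1$. On a call to $g_l$, it increases $j$ by one if $j<k$ and $l=l_{j+1}$. It then answers with the links $i>j$ omitted. Call the vectors $v_i$ with $i>j$ hidden.

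Run the method with this oracle. Given the labels, the random bits of the method, and the vectors that are not hidden, the current query is fixed. Each hidden vector is then uniform on the unit sphere of a subspace of dimension at least $d-k$. By Chebyshev's inequality, the event

$$|\langle v_i,x\rangle|\le\varepsilon\|x\|\quad\text{for every query or output }x\text{ and every vector }v_i\text{ hidden when }x\text{ is chosen}\tag{19}$$

fails with a probability of at most $(N+1)Kk/(\varepsilon^2(d-k))$. This is at most $1/4$ for large $d$.

If the counter equals $j$ before a call to $g_l$, then every omitted link of $g_l$ has a number $i\ge j+2$. Under (19), such a link does not exceed $\varepsilon\|x\|$. So, under (19), the runs with the true and auxiliary oracles coincide. Moreover, by (18), the method then succeeds only if all the counters have reached $k$.

Continue the auxiliary run by calling the constraints cyclically until all the counters reach $k$. For each of the $K(k-1)$ links with $i\ge2$, let $Y$ be the number of distinct constraints of its block called while the counter equals $i-1$. Before the constraint $l_i$ is called in this stage, the answers only exclude the labels already tried. Thus $Y$ is uniform on $\{1,\dots,s\}$, and $P(Y\le s/8)\le1/8$. By Markov's inequality, with a probability $\ge3/4$, at least half of these links have $Y>s/8$. In that case, more than $K(k-1)s/16$ calls are needed for all the counters to reach $k$.

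Therefore, for $N\le K(k-1)s/16$, the probability of success is at most $1/2$. This threshold is of order $sK^{2/3}\kappa^{2/3}$, that is, of order $\min\{m^{2/3}s^{1/3}\kappa^{2/3},\ s\kappa^2\}$. A sum of two terms is at most twice the larger one, so the theorem follows. ∎

## 7. CONCLUDING REMARKS

Remarks 1–3 relate the results and their proofs to earlier work.

**Remark 1.** The closest results are the lower bound in [5] and the upper bound in [6] for minimizing the maximum of $m$ arbitrary Lipschitz convex functions. Up to logarithmic factors, they give the same expression as $G_{\rm rand}$ at $s=m$. Theorem 1 shows that, for $m\le s\kappa^2$, sparseness reduces the term $m\kappa^{2/3}$ by the factor $(m/s)^{1/3}$. We are not aware of earlier matching bounds in terms of $s$.

**Remark 2.** Giving each constraint its own copy of the variables is the classical product space construction [9]. Weights determined by the sparseness of the columns are used in component averaging [10]. Here the copies serve to pay for the oracle calls through identity (3).

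In Section 4, rejection sampling from outdated function values is taken from [6]. Running a stochastic method through the contraction $z\mapsto(y+\beta z)/(1+\beta)$ and using both its last and averaged points follows [11] and is related to gradient sliding [12]. Because of the exchanges, the queries of an epoch need not be confined to a ball on which all the constraints are nearly constant.

The method of Section 5 is related in purpose to the method of [13], which needs $O(\kappa)$ projections and $O(\kappa^2)$ subgradients. The hyperbolic cosine potential comes from balancing games [14]. The rule (12) and the short periods allow the constraints to be checked at different rates, which is how the factor $(ms)^{1/2}$ is obtained.

**Remark 3.** The randomized construction in a single block of Section 6 is a version of the chain with randomly placed links from [5]. The deterministic construction adapts the resisting oracle for finite sums from [15]. The lower bounds use a large dimension and large sets $S_l$. They do not exclude faster methods when $n$ or the sizes $|S_l|$ are small. Non-Euclidean norms are not covered by our results.

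The bounds above count oracle calls. The following example shows that, for the problems considered in [3, 4], the randomized method also has a low arithmetic cost.

**Example.** Let $m\le s\kappa^2$, and let $Q$ be a product of closed intervals. Assume that $f$ and each $g_l$ depend on at most $r$ variables, that their stochastic subgradients are supported on these variables, and that a call costs $O(r)$ operations. Computing an exponential or generating a uniform random number counts as one operation. Unused variables are discarded, so that $n\le(m+1)r$. If $N$ denotes the bound (8), then the method of Section 4 can be implemented in

$$O\big((r+\ln m)\,N\big)\tag{20}$$

operations.

The only difficulty is to find the constraints that require an exchange. Keep one more vector $z'$, initially zero, and add $\|z'-x_*\|^2$ to $\Phi$. Whenever $|z_j-z'_j|>\rho/\sqrt r$, replace both coordinates by their mean. This keeps both vectors in $Q$ and decreases $\Phi$ by at least $\rho^2/(2r)$. Add to (7) the condition that the number of these averagings has reached $12r/\rho^2$. The left-hand side of (10) acquires a nonnegative term, which is at least $6$ under the new condition. The bound $5$ on the right-hand side becomes $6$. Thus the proof of Theorem 3 remains valid.

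Store the numbers $\|P_lz'-w_l\|^2$ and the list of those that exceed $4\rho^2$, and make exchanges with the constraints in this list until it is empty. Once the pending averagings have been made, $\|P_l(z-z')\|\le\rho$. Hence a constraint in the list satisfies $\|P_lz-w_l\|\ge\rho$, and every other constraint satisfies $\|P_lz-w_l\|\le3\rho$. These are the two properties used in Section 4.

An averaging affects at most $s$ of the stored numbers, so all the averagings cost $O(sr/\rho^2+s)=O(rN)$ operations. A step or an exchange changes at most $r$ coordinates of $z$ and at most one weight $\mu_l$. The weights are kept in a binary tree, so that sampling and updating take $O(1+\ln m)$ operations. The quantity $\|z\|^2$ and the $j$th coordinate of $\sum_i\gamma_iz^i$ are brought up to date when $z_j$ changes. The whole sum is brought up to date at the end of each epoch and at the stop. Starting an epoch takes $O(mr)$ operations. This proves (20).

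For the doubly sparse problems of Example 1 in [3], the constant $M$ includes the largest Euclidean norm of a row. Up to logarithmic factors, (20) replaces the estimate $rs\kappa^2$ obtained there by

$$r\big(\kappa^2+m^{2/3}s^{1/3}\kappa^{2/3}\big).$$

This holds even when all the nonzero entries have the same magnitude, in which case the randomization in Example 2 of [3] gives no advantage. For instance, for $r=O(1)$ and $s=\kappa=m^{1/2}$, the number of operations decreases from $m^{3/2}$ to $m^{7/6}$. For comparison, the bound $\nu+(\nu\max\{r,s\})^{1/2}\kappa$ obtained in [16] for matrix games with $\nu$ nonzero entries gives $m^{5/4}$ for these parameters.
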